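# A sharp threshold for reconstructing avalanches in dense networks with excitable nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the excitable network of Rahimi-Majd, Restrepo and Najafi, a parameter $\beta$ deforms a stochastic firing rule into a deterministic one. We ask for which $\beta$ the final state determines the avalanche that produced it. We treat dense directed Erdős–Rényi networks with $N\to\infty$ nodes, fixed $\beta>0$, one initially excited node, and coupling on the ignition scale $\lambda\propto N^{\beta/(1+\beta)}$. With high probability the avalanche either dies or locks into an exact period-two orbit. For $\beta>1$, the weights and one snapshot of this orbit determine every spike except the earliest $O((\ln N)^{1/(\beta-1)})$. For $\beta\le1$, no method identifies a positive fraction of any generation before locking. The same threshold appears in the amplitude of the orbit. Its smaller group has $N^{\Theta}$ nodes with $\Theta$ random. The subsequential limit laws of $\Theta$ are absolutely continuous for $\beta<1$, and singular with Hausdorff dimension $1/\beta$ for $\beta\ge1$.

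*Keywords:* excitable networks, avalanches, reconstruction threshold, period-two orbits, singular measures

Networks of randomly firing excitable units are a standard model for neuronal avalanches and the response of neural tissue to stimuli [1, 2]. With a refractory period and a saturating transfer function, they also support period-two oscillations [3, 4]. Rahimi-Majd, Restrepo and Najafi [5] introduced a family of transfer functions that is linear at $\beta=0$ and becomes a step as $\beta\to\infty$. For a single initially excited node (their case $\mathbb I$), a mean-field calculation led them to the ignition scale $\lambda\propto N^{\beta/(1+\beta)}$. Their family is continuous in $\beta$, and for every finite $\beta$ the future of a small avalanche is random. Here we ask whether its *past* can be read from the state in which it ends. We prove that, on dense networks at the ignition scale, the answer changes at $\beta=1$.

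Several ingredients have precedents. Brochini et al. [3] found a continuum of marginally stable two-cycles in mean-field theory. We determine which cycle a single spike selects. Avalanches with an ordinary Poisson branching limit were treated rigorously in [6]. Doubly exponential growth is known for branching processes of infinite mean [7] and for bootstrap percolation [8], and it produces periodicity in $\ln\ln N$ in competition on random graphs [9]. Inference from a snapshot has been studied for spreading on trees and sparse graphs [10–12], and a recoverability transition for the growth history of a network was reported in [13]. Our decoder transposes the weights and applies a threshold, an idea that Arora, Liang and Ma [14] used to invert layers of random feedforward networks. In our setting one matrix generates all the layers, and we also prove a matching impossibility result. To our knowledge, neither the reconstruction threshold nor the singular laws below have appeared before.

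The model is that of [5]. Fix $q\in(0,1]$ and $\beta>0$, and put $\alpha=1+\beta$. Let $\xi_{ij}$ be independent variables, equal to $0$ with probability $1-q$ and otherwise uniform on $[0,2/q]$. They have mean $1$ and variance $v=4/(3q)-1$. The weights are $A_{ij}=\lambda\xi_{ij}/N$, so $\lambda$ is asymptotically the largest eigenvalue.

Let $S_t$ be the set of nodes firing at time $t$, called generation $t$, and let $Z_t=|S_t|$. The set $S_0$ is one uniformly chosen node. Nodes in $S_t$ are silent at time $t+1$, so the diagonal of $A$ does not affect the dynamics. Each other node $i$ fires independently with probability $h_\beta(\sum_{j\in S_t}A_{ij})$, where

$$
h_\beta(x)=\min\Big\{1,\ \kappa\,\frac{x^\beta}{1+x^\beta}\min(x,1)\Big\},\qquad \kappa=2-\frac2\pi\tan^{-1}\beta. \tag{1}
$$

In particular $h_\beta(x)=1$ for $x\ge x_*=(\kappa-1)^{-1/\beta}$. Throughout we fix $c>0$ and set

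$$
\lambda=(c/\kappa)^{1/\alpha}N^{\beta/\alpha}. \tag{2}
$$

Let $L=N^{1/\alpha}/\ln N$, and let $T$ be the first time at which $Z_t>L$. We call the event $T<\infty$ *ignition*. A statement holds with high probability (whp) on ignition if the probability that ignition occurs and the statement fails tends to zero as $N\to\infty$. Probabilities include both the network and the dynamics, and constants may depend on $\beta,q,c$.

The first steps of the avalanche are described by the Markov chain

$$
Y_0=1,\qquad Y_{t+1}\sim\mathrm{Poisson}(m(Y_t)),\qquad m(y)=c\,\mathbb E\,\Sigma_y^{\alpha}, \tag{3}
$$

where $\Sigma_y$ is a sum of $y$ independent copies of $\xi_{ij}$. The number $b=m(1)$ is the limit of the branching ratio in [5]. We show that the chain survives with probability $\rho\in(0,1)$ for every $c>0$, and that almost surely on survival

$$
W=\lim_{t\to\infty}\alpha^{-t}\ln Y_t\in(0,\infty). \tag{4}
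$$

Moreover $\rho\to0$ as $c\to0$ and $\rho\to1$ as $c\to\infty$. Thus Eq. (2) spans the passage from extinction to ignition, and ignition has positive probability even when $b<1$.

**Theorem 1 (the final state).** *Assume Eq. (2), with $\beta,q,c$ fixed. The probability of ignition tends to $\rho$, and that of extinction to $1-\rho$. Whp on ignition, $S_{T+2k}=S_T$ and $S_{T+2k+1}=S_T^{\,\mathrm c}$ for all $k\ge0$. The network can be coupled to the chain so that, whp on ignition,*

$$
T=\lfloor U\rfloor,\qquad \Theta_N:=\frac{\ln Z_T}{\ln N}=\alpha^{\lfloor U\rfloor-U}+o(1),\qquad U=\log_\alpha\frac{\ln N}{W}. \tag{5}
$$

A late observer therefore sees two groups firing in alternation, and the smaller one is $S_T$. To go backwards, define for a set $S$

$$
\mathcal R(S)=\Big\{j:\ \sum_{i\in S}(\xi_{ij}-1)>\tfrac12\,\alpha v\,c^{1/\alpha}|S|^{\beta/\alpha}\Big\}. \tag{6}
$$

**Theorem 2 (reconstruction).** *Under the assumptions of Theorem 1, each of the following holds whp on ignition.*

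*(a) If $\beta>1$, then $S_t=\mathcal R^{T-t}(S_T)$ for all $t<T$ with $Z_t^{\beta-1}\ge C_0\ln N$, where $C_0$ is a constant. The other generations before $T$ contain $O((\ln N)^{1/(\beta-1)})$ spikes in total.*

*(b) If $\beta>1$ and $\omega_N\to\infty$, a deterministic rule that does not use $A$ computes from $Z_T$ all the numbers $Z_t$ with $\omega_N\le t<T$, in reverse order.*

*(c) Let $\beta>0$ and $\gamma\in(0,1)$. For each $t$, let $\hat S_t$ be a list of at most $N^{1-\gamma}$ nodes, computed in any way from $A$ and $S_{t+1},S_{t+2},\dots$. Then, with a constant $C_1=C_1(\gamma)$,*

$$
\frac{|\hat S_t\cap S_t|}{Z_t}\le C_1\,\frac{1+Z_t^{\beta-1}}{\ln N}\qquad\text{for all }t<T. \tag{7}
$$

For $\beta\le1$, part (c) shows that only a vanishing fraction of any generation can be found, even one step before locking. For $\beta>1$ it shows that the size condition in (a) is optimal up to the constant. The initial node cannot be located for any $\beta>0$.

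A heuristic explains the value $\beta=1$. A generation of size $z$ produces about $cz^{\alpha}$ spikes, with noise of order $z^{\alpha/2}$. One more parent changes the mean by about $\alpha cz^{\beta}$. The signal-to-noise ratio of one parent is thus of order $z^{(\beta-1)/2}$. When this ratio grows, neighbouring values of $Z_t$ lead to separated ranges of $Z_{t+1}$, and the likely amplitudes form a Cantor-like set. The next theorem gives its dimensions.

**Theorem 3 (the amplitude).** *Under the same assumptions, let $\nu$ be the law of $W$ given survival. If $\beta<1$, then $\nu$ is absolutely continuous. If $\beta\ge1$, then $\nu$ is singular and has no atoms, and for $\nu$-almost every $w$*

$$
\liminf_{r\to0}\frac{\ln\nu([w-r,w+r])}{\ln r}=\frac1\beta,\qquad
\limsup_{r\to0}\frac{\ln\nu([w-r,w+r])}{\ln r}=\frac{1+\beta}{2\beta}. \tag{8}
$$

*The same statements hold for every subsequential limit of the law of $\Theta_N$ given ignition. For $\beta\ge1$, the law of $\Theta_N$ does not converge.*

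The two numbers in Eq. (8) are the Hausdorff and packing dimensions of the measure. They do not depend on $c$ or $q$.

In summary, a growing avalanche on a dense network becomes deterministic backwards in time as soon as $\beta>1$, although it remains random forwards in time. The amplitude of the final oscillation records the same change. These results are asymptotic, and convergence is slow because $T$ grows like $\ln\ln N$. They do not describe the non-oscillating active state observed in [5] at small $\beta$ and moderate $N$. We have not treated sparse networks, nor decided whether the law of $\Theta_N$ can converge when $\beta<1$. Full proofs are given in the Supplemental Material.

# Supplemental Material

We first study the chain (3), then transfer the results to the network. The constant $C$ may change from line to line, and $K=2/q$ bounds all the $\xi_{ij}$.

## The limiting chain

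For each $p>0$ we have $|x^p-1-p(x-1)|\le C(x-1)^2$ on $[0,K]$. Hence $\mathbb E\Sigma_y^p=y^p(1+O(1/y))$. Together with the convexity of $x^\alpha$, this gives

$$
m(y)=cy^\alpha\big(1+O(1/y)\big),\qquad m(y+1)-m(y)\ge\alpha cy^\beta(1-C/y). \tag{SM1}
$$

Put $a=c^{1/\beta}$ and $u(y)=\alpha^{-1}\ln(a\,m(y))$. Then $u(y)=\ln(ay)+O(1/y)$, and $u(y+1)-u(y)\ge1/(2y)$ for large $y$.

Let $\ell(y)=(\ln y)^{1/3}$, and let $y_*$ be a large constant. Call a step $y\to y'$ *regular* if

$$
y\ge y_*\quad\text{and}\quad|y'-m(y)|\le\ell(y)\sqrt{m(y)}.
$$

A path is regular if all its steps are. A regular step has $y'\ge y^{1+\beta/2}\ge2y$. By Chebyshev's inequality, a step from $y\ge y_*$ is irregular with probability at most $(\ln y)^{-2/3}$. These bounds decrease geometrically along a regular path. For large $y_*$, the chain started at any $y\ge y_*$ is therefore regular forever with probability at least $1/2$.

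Since $m(y)\ge b$ for $y\ge1$, the probability of jumping above $y_*$ and then staying regular is bounded below over all nonzero states. So $\rho>0$. By Lévy's zero-one law, almost every surviving path is regular from some time on.

Clearly $\rho\le1-e^{-b}$. Also $m(y)\ge by$ by superadditivity of $x^\alpha$, so the chain dominates a Galton–Watson process with $\mathrm{Poisson}(b)$ offspring. As $b$ is proportional to $c$, the stated limits of $\rho$ follow.

A regular step satisfies $\ln(ay')=\alpha\ln(ay)+O(y^{-1}+\ell(y)y^{-\alpha/2})$. Summing along an infinite regular path $(y_t)$ shows that $w=\lim\alpha^{-t}\ln(ay_t)$ exists, and that

$$
\alpha^tw=\ln(ay_t)+o(y_t^{-1/2}). \tag{SM2}
$$

In particular $w\ge1$ if $y_*$ is large, which proves Eq. (4). Applying Eq. (SM2) at time $t+1$ and expanding the logarithm around $m(y_t)$ gives

$$
\alpha^tw=u(y_t)+\frac{y_{t+1}-m(y_t)}{\alpha\,m(y_t)}+o(y_t^{-\alpha/2})
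=u(y_t)+O\big(\ell(y_t)y_t^{-\alpha/2}\big). \tag{SM3}
$$

All these errors are uniform over regular paths.

## The law of $W$

For $y_0\ge y_*$, let $\nu_{y_0}$ be the law of $W$ for the chain started at $y_0$, restricted to the event that all steps are regular. Decompose a surviving path at the first time from which it is regular. By the Markov property, $\nu$ is a countable sum of multiples of dilations of the measures $\nu_{y_0}$.

We use the differentiation theorem for Radon measures [15] in this form: if $\nu'\le\nu$, then $\nu'([w-r,w+r])/\nu([w-r,w+r])$ has a positive limit as $r\to0$ for $\nu'$-almost every $w$. It therefore suffices to prove absolute continuity, or Eq. (8), for each $\nu_{y_0}$.

Fix $y_0$, on which constants may now depend. Let $P(y,y')$ be the transition probability. Let $g_t(y)$ be the probability that the first $t$ steps are regular and end at $y$. On regular paths $\ln y_t\asymp\alpha^t$.

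**Absolute continuity for $\beta<1$.** Fix $y'$ and put $\bar y=(y'/c)^{1/\alpha}$. Every regular predecessor $y$ of $y'$ equals $\bar y(1+O(\bar y^{-1/2}))$. By Eq. (SM1), the corresponding values $m(y)$ are at least $\Delta=\alpha c\bar y^\beta(1-C\bar y^{-1/2})$ apart.

We have $P(y,y')=\phi(m(y))$, where $\phi(x)=e^{-x}x^{y'}/y'!$ is a unimodal probability density with maximum at most $y'^{-1/2}$. Comparing the sum with the integral on each side of the mode gives $\sum_yP(y,y')\le\Delta^{-1}+2y'^{-1/2}$, where $y$ runs over regular predecessors. Hence

$$
\sum_y\frac{P(y,y')}{y}\le\frac{1+C\bar y^{-(1-\beta)/2}}{\alpha y'}. \tag{SM4}
$$

Sizes at least double at each step, so the product of the numerators over all steps is bounded. By induction, $g_t(y)\le C\alpha^{-t}/y$.

For an open interval $I$, sum this bound over the $y$ with $\alpha^{-t}\ln(ay)\in I$. The result is at most $C(|I|+\alpha^{-t})$. Fatou's lemma gives $\nu_{y_0}(I)\le C|I|$.

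**Dimensions for $\beta\ge1$.** Put $D=\alpha/(2\beta)\le1$. By Stirling's formula, a regular step has probability $y'^{-1/2}e^{O(\ell(y)^2)}$. By Eq. (SM2), $\sum_{s=1}^t\ln y_s=(\alpha/\beta)\ln y_t+O(t)$. So every regular path of length $t$ has probability $y_t^{-D+o(1)}$, uniformly as $t\to\infty$.

Since $\beta\ge\alpha/2$, Eq. (SM1) shows that $y'$ has at most $C\ell(y')$ regular predecessors. At most $e^{O(t^2)}$ regular paths of length $t$ therefore share an endpoint, and

$$
g_t(y)\le y^{-D+o(1)}. \tag{SM5}
$$

Let $w$ be the limit of a regular path $(y_t)$. Put $n_t=e^{\alpha^tw}$, so that $n_t\asymp y_t$ and $n_{t+1}=n_t^\alpha$. Write $B_r=[w-r,w+r]$. We claim that, uniformly for $n_{t+1}^{-1}\le r\le n_t^{-1}$,

$$
\nu_{y_0}(B_r)=n_t^{o(1)}\min\big\{n_t^{-D},\ r\,n_{t+1}^{1-D}\big\}. \tag{SM6}
$$

The two terms are equal at $r=n_{t+1}^{-1/2}$.

For the upper bound, let $(y'_s)$ be a regular path with limit in $B_r$, and let $s\in\{t,t+1\}$. Then $y'_s\asymp n_s$. Since $\alpha\ge2$, Eq. (SM3) gives

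$$
|u(y'_s)-\alpha^sw|\le\alpha^sr+C\ell(n_s)/n_s.
$$

By the spacing of $u$, there are at most $(1+rn_s)e^{O(t)}$ possible values of $y'_s$. Applying Eq. (SM5) for the two choices of $s$ gives the two terms.

For the lower bound, suppose first that $r\le n_{t+1}^{-1/2}$. Then $y_t$ has at least $rn_{t+1}/C$ regular successors within distance $rn_{t+1}$ of $y_{t+1}$. Each is reached through $y_0,\dots,y_t$ with probability $n_{t+1}^{-D+o(1)}$, and the path then stays regular with probability at least $1/2$. By Eq. (SM3), its limit $w'$ satisfies

$$
\alpha^{t+1}|w'-w|\le Cr+C\ell(n_{t+1})/n_{t+1}\le C\alpha^{t/3}r.
$$

So $w'\in B_r$ for large $t$, which gives the bound $r\,n_{t+1}^{1-D+o(1)}$. For larger $r$, use monotonicity in $r$. This proves Eq. (SM6).

Writing $r=n_t^{-\theta}$ with $1\le\theta\le\alpha$, we obtain

$$
\frac{\ln\nu_{y_0}(B_r)}{\ln r}=\max\Big\{\frac D\theta,\ 1-\frac{\alpha(1-D)}{\theta}\Big\}+o(1).
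$$

The minimum over $\theta$ is $1/\beta$, attained at $\theta=\alpha/2$. The maximum is $D$, attained at both endpoints. This proves Eq. (8). It also excludes atoms, and gives singularity when $\beta>1$.

**Singularity for $\beta=1$.** Here $a=c$ and $m(y)=c(y^2+vy)$, so $u(y)=\ln(c(y+v/2))+O(y^{-2})$. Let $G_t=(Y_{t+1}-m(Y_t))/\sqrt{m(Y_t)}$, with $G_t=0$ if $Y_t=0$. Almost surely on survival, Eq. (SM3) gives

$$
c^{-1}e^{2^tW}=Y_t+\frac v2+\frac{G_t}{2\sqrt c}+o(1).
$$

On survival, the law of $G_t$ given the past tends to the standard normal law. Since $Y_t$ is an integer, the strong law for bounded martingale differences yields

$$
\frac1n\sum_{t<n}\exp\big(2\pi i\,c^{-1}e^{2^tW}\big)\longrightarrow e^{\pi iv-\pi^2/(2c)}\ne0. \tag{SM7}
$$

Thus $(c^{-1}e^{2^tw})_t$ is not equidistributed modulo one for $\nu$-almost every $w$.

Koksma's theorem [16] states the following. Let $\psi_t$ be $C^1$ functions on a compact interval such that each $\psi_t'-\psi_s'$, $s\neq t$, is monotone and bounded away from zero uniformly in $s,t$. Then $(\psi_t(w))_t$ is equidistributed modulo one for Lebesgue-almost every $w$. This applies to $\psi_t(w)=c^{-1}e^{2^tw}$ on compact subintervals of $(0,\infty)$. Hence $\nu$ is singular.

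We have proved the statements about $\nu$ in Theorem 3. In particular, $\nu$ has no atoms for any $\beta>0$.

## Ignition and the period-two orbit

Put $f(x)=Nh_\beta(\lambda x/N)$. By Eqs. (1) and (2), $f$ is nondecreasing and $f(x)\le cx^\alpha$ for all $x\ge0$. Uniformly for $0<x\le2KL$,

$$
f(x)=\frac{cx^\alpha}{1+(\lambda x/N)^\beta}=(1+o(1))\,cx^\alpha,\qquad f'(x)=(1+o(1))\,\alpha cx^\beta. \tag{SM8}
$$

For a set $S$ of size $z$, write

$$
\Sigma_i(S)=\sum_{j\in S}\xi_{ij},\qquad p_i(S)=\frac{f(\Sigma_i(S))}N\le\frac{Cz^\alpha}N,\qquad \bar p_z=\frac{f(z)}N.
$$

The generations depend on the matrix, so we need estimates that hold for all small sets at once.

**Lemma.** *Whp the following hold for all nodes $j$ and all sets $S$ with $1\le z=|S|\le L$.*

*(i) $\sum_k\xi_{jk}\ge3N/4$ and $\sum_i(p_i(S)-\bar p_z)^2\le Cz^{2\beta+1}/N$.*

*(ii) Each of the sums $\sum_ip_i(S)$ and $\sum_ip_i(S)(\xi_{ij}-1)$ is within $Cz^\alpha\sqrt{\ln N/N}$ of its expectation.*

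*Proof.* The bound on row sums follows from Hoeffding's inequality. An $N\times N$ matrix with independent, centred, uniformly bounded entries has operator norm at most $C\sqrt N$ whp [17]. Applying this to $(\xi_{ij}-1)$ and the indicator of $S$ gives $\sum_i(\Sigma_i(S)-z)^2\le CNz$. By Eq. (SM8), $|p_i(S)-\bar p_z|\le Cz^\beta|\Sigma_i(S)-z|/N$. This proves (i).

For (ii), let $F$ be either sum, and let $F_j$ be its conditional expectation given column $j$. Apart from that column, $F$ depends on at most $Nz$ entries, and changing one of them changes $F$ by at most $Cz^\beta/N$. McDiarmid's bounded-differences inequality gives

$$
\mathbb P(|F-F_j|>x)\le2\exp\Big(-\frac{Nx^2}{Cz^{2\beta+1}}\Big).
$$

When $x$ is a large multiple of $z^\alpha\sqrt{\ln N/N}$, this is at most $2N^{-4z}$. We can therefore sum over $z$ and the at most $N^{z+1}$ pairs $(S,j)$.

The variable $F_j$ depends on $S$ only through $z$ and whether $j\in S$. It is a sum of $N$ independent terms bounded by $Cz^\alpha/N$. Hoeffding's inequality and a union bound over at most $2N^2$ cases give $|F_j-\mathbb EF|\le Cz^\alpha\sqrt{\ln N/N}$. ∎

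From now on we condition on a matrix with these properties. The expectations in (ii) remain the unconditional ones.

**Proof of Theorem 1.** Given $S_t=S$ of size $z\le L$, the number $Z_{t+1}$ is a sum of independent indicators with mean $\mu(S)=\sum_{i\notin S}p_i(S)$. Put $m_N(z)=\mathbb Ef(\Sigma_z)$. By (ii),

$$
|\mu(S)-m_N(z)|\le Cz^\alpha\sqrt{\ln N/N}+Cz^{\alpha+1}/N. \tag{SM9}
$$

With Eq. (SM8), this gives $\mu(S)=(1+o(1))m(z)$ uniformly. For bounded $z$ we also have $\sum_ip_i(S)^2\le C/N$. By Poisson approximation, $(Z_0,\dots,Z_s)$ converges in total variation to $(Y_0,\dots,Y_s)$ for each fixed $s$.

Choose $s=s_N\to\infty$, with $s\le\ln\ln N$, so slowly that the processes can be coupled to satisfy $Z_t=Y_t\le\ln\ln N$ for all $t\le s$ whp. If the chain dies, then whp $Z_s=0$. If it survives, then $Z_s\to\infty$ and $\alpha^{-s}\ln(aZ_s)\to W$ in probability. We continue on the event of survival.

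By Chebyshev's inequality, a step from a large size $z\le L$ violates

$$
0.9\le\frac{Z_{t+1}}{cZ_t^\alpha}\le1.1 \tag{SM10}
$$

with probability at most $Cz^{-\alpha}$. Sizes at least double while Eq. (SM10) holds. So whp $T<\infty$ and Eq. (SM10) holds for all $s\le t<T$. Taking logarithms and summing gives $\ln Z_t=\alpha^t(W+o(1))$ uniformly for $s\le t\le T$.

The inequalities $Z_{T-1}\le L<Z_T$ now read $U-1-o(1)\le T\le U+o(1)$. Since $W$ has no atoms, the probability that $U$ lies within $\delta$ of an integer tends to zero with $\delta$, uniformly in $N$. This proves Eq. (5). It also shows that whp

$$
T\le\ln N,\qquad N^{1/\alpha}\ln N\le Z_T\le N/\ln N. \tag{SM11}
$$

It remains to prove locking. Suppose $S_t=S$ with $z\le L$ and $z^\alpha\ge N^{1/\alpha}$. By (i) and the Cauchy–Schwarz inequality, $\sum_j|p_j(S)-\bar p_z|\le Cz^{\alpha-1/2}$. For each node $i$, the variable $\Sigma_i(S_{t+1})$ is a sum of independent terms in $[0,K]$, with mean

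$$
\sum_{j\notin S}\xi_{ij}p_j(S)\ge\tfrac34N\bar p_z-Cz^{\alpha-1/2}-Cz^{\alpha+1}/N\ge\tfrac12cz^\alpha.
$$

By Chernoff's bound, it falls below $cz^\alpha/4$ with probability at most $e^{-z^\alpha/C}$. Take a union bound over $i$ and $t\le\ln N$, and apply the result at $t=T-1$. Whp, $\Sigma_i(S_T)\ge Z_T/5$ for every $i$.

By Eq. (SM11), every input at time $T$ is then at least $(c/\kappa)^{1/\alpha}(\ln N)/5>x_*$. Hence $S_{T+1}=S_T^{\,\mathrm c}$. Next, $\Sigma_i(S_T^{\,\mathrm c})\ge3N/4-KZ_T\ge N/2$, so every input at time $T+1$ is at least $\lambda/2>x_*$. Hence $S_{T+2}=S_T$. Both transitions have probability one, so they repeat forever. ∎

**End of the proof of Theorem 3.** Suppose $\log_\alpha\ln N\to\varphi$ modulo one along a subsequence. By Eq. (5), $\Theta_N$ converges in law to the unique number $\alpha^{k-\varphi}W$, $k\in\mathbb Z$, that lies in $(1/\alpha,1]$. All subsequential limits have this form. Each is a countable sum of dilated restrictions of $\nu$, so it inherits the stated properties of $\nu$.

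Every $\varphi$ occurs, because $\log_\alpha\ln N$ diverges with increments tending to zero. If the law of $\Theta_N$ converged, the law of $\log_\alpha W$ modulo one would be invariant under all rotations, and hence uniform. For $\beta\ge1$ this contradicts singularity. ∎

## Reconstruction and its limits

When $\beta>1$ we have $L\le N^{1/\alpha}$ with $\alpha>2$. The right side of Eq. (SM9) is then $o(z^\beta)$, uniformly for $z\le L$.

**Proof of Theorem 2(a).** Condition on $S_t=S$, with $z\le L$ and $z^{\beta-1}\ge C_0\ln N$. Put $\tau=\alpha cvz^\beta$. The expectation of $\sum_ip_i(S)(\xi_{ij}-1)$ over the matrix is zero if $j\notin S$. If $j\in S$, it equals

$$
\mathbb E\Big[\big(f(\Sigma_{z-1}+\xi)-f(\Sigma_{z-1}+1)\big)(\xi-1)\Big]=(1+o(1))\,\tau, \tag{SM12}
$$

where $\xi$ is a further independent copy of $\xi_{ij}$. Here we used the mean value theorem, Eq. (SM8), and the bounded convergence $\Sigma_{z-1}/z\to1$.

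By part (ii) of the Lemma, the score $X_j=\sum_{i\in S_{t+1}}(\xi_{ij}-1)$ has conditional mean $\tau(\mathbf 1_{j\in S}+o(1))$. The refractory nodes account for a correction of at most $Cz^{\alpha+1}/N=o(\tau)$. The score is a sum of independent terms bounded by $K$, with total variance at most $Cz^\alpha$. By Bernstein's inequality, it deviates from its mean by more than $\tau/4$ with probability at most

$$
2\exp(-z^{\beta-1}/C)\le2N^{-2},
$$

provided $C_0$ is large. We take a union bound over $j$ and $t\le\ln N$.

Generations with $Z_t^{\beta-1}\ge C_0\ln N$ have $t>s$, so Eq. (SM10) applies to them. The threshold in Eq. (6), evaluated at $S_{t+1}$, then lies in $[0.45\tau,0.55\tau]$. Hence $\mathcal R(S_{t+1})=S_t$.

Sizes at least double between $s$ and $T$. These generations therefore form an interval ending at $T-1$, and we can iterate $\mathcal R$. The earlier generations contain at most $(s+1)\ln\ln N+2(C_0\ln N)^{1/(\beta-1)}$ spikes. ∎

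**Proof of Theorem 2(b).** We may take $s\le\omega_N$. Estimate $Z_t$ by the integer $z\le L$ for which $m_N(z)$ is closest to $Z_{t+1}$. The function $m_N$ is nondecreasing. As in Eq. (SM12),

$$
m_N(z+1)-m_N(z)=(1+o(1))\,\alpha cz^\beta\qquad(z,N\to\infty,\ z\le L).
$$

By Eq. (SM9) and Chebyshev's inequality, the estimate is wrong with conditional probability at most $CZ_t^{\alpha-2\beta}=CZ_t^{1-\beta}$. Along doubling sizes these bounds sum to at most $CZ_s^{1-\beta}$, which tends to zero. So whp all estimates for $s\le t<T$ are correct, and they can be applied successively starting from $Z_T$. ∎

**Proof of Theorem 2(c).** Now $\beta>0$ is arbitrary. Fix $t\le\ln N$ and $1\le z\le L$. For $|S|=z$, let $P_S$ be the law of $S_{t+1}$ given $S_t=S$. It includes node $i$ with probability $\pi_i=p_i(S)\mathbf 1_{i\notin S}$. Let $Q$ include each node independently with probability $\bar p_z\asymp z^\alpha/N=o(1)$. By part (i) of the Lemma,

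$$
\sum_{S'}\frac{P_S(S')^2}{Q(S')}=\prod_i\Big(1+\frac{(\pi_i-\bar p_z)^2}{\bar p_z(1-\bar p_z)}\Big)\le e^{C_2(z+z^\beta)}. \tag{SM13}
$$

The term $z$ comes from $i\in S$, and the term $z^\beta$ from $i\notin S$.

Put $C_1=\max(1,4C_2/\gamma)$ and $r=r(z)=\lceil C_1(z+z^\beta)/\ln N\rceil$. The right side of Eq. (SM13) is then at most $N^{\gamma r/4}$. Consider the event

$$
E_{t,z}=\big\{Z_t=z,\ \ Z_{t-1}^\alpha\le z\ln N,\ \ |\hat S_t\cap S_t|\ge r\big\},
$$

with the middle condition omitted when $t=0$.

Let $\tilde{\mathbb P}$ be the law of the process in which $S_{t+1}$ is drawn from $Q$ independently of the past, and all other steps are unchanged. The likelihood ratio of the true process with respect to this one is $P_{S_t}(S_{t+1})/Q(S_{t+1})$. The Cauchy–Schwarz inequality and Eq. (SM13) give

$$
\mathbb P(E_{t,z})^2\le N^{\gamma r/4}\,\tilde{\mathbb P}(E_{t,z}).
$$

The matrix is fixed, so under $\tilde{\mathbb P}$ the list $\hat S_t$ is independent of $(S_0,\dots,S_t)$. Given $S_{t-1}$ with $Z_{t-1}^\alpha\le z\ln N$, any $r$ specified nodes all lie in $S_t$ with probability at most $(Cz\ln N/N)^r$. The same bound holds for the uniformly chosen $S_0$. Since $r\ge z/\ln N$, for large $N$

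$$
\tilde{\mathbb P}(E_{t,z})\le\Big(\frac{eN^{1-\gamma}}r\Big)^r\Big(\frac{Cz\ln N}N\Big)^r\le\big(CN^{-\gamma}\ln^2N\big)^r\le N^{-\gamma r/2}.
$$

Thus $\mathbb P(E_{t,z})\le N^{-\gamma r/8}$. At most $r\ln N$ values of $z$ have $r(z)=r$, so

$$
\sum_{t\le\ln N}\ \sum_{z\le L}\mathbb P(E_{t,z})\le C\ln^2N\sum_{r\ge1}rN^{-\gamma r/8}\longrightarrow0.
$$

Whp on ignition, $Z_{t-1}^\alpha\le Z_t\ln N$ for all $1\le t<T$. For $t\le s$ this follows from $Z_{t-1}\le\ln\ln N$, and for $t>s$ from Eq. (SM10). Hence, for all $t<T$,

$$
|\hat S_t\cap S_t|\le r(Z_t)-1<C_1\,\frac{Z_t+Z_t^\beta}{\ln N},
$$

which is Eq. (7). ∎
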